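\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cY}{\mathcal Y}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf Sharp Lower Bounds for the Geometric Proximal Step with Doubly Stochastic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The geometric proximal gradient method of Xiao and Bai writes a stochastic matrix as $Y\odot Y$, penalizes $\lambda\|Y\|_1$, and solves each proximal subproblem globally by an explicit formula. We study the same subproblem for $n\times n$ doubly stochastic matrices, with any fixed step size and any fixed $\lambda>0$. Every solution has squared Frobenius norm $n$. We prove that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always comes within squared distance $n-n^\delta$ of a solution, for any fixed $0<\delta<1$. In the worst case, the zero matrix is therefore an essentially optimal approximation. For the objective value, additive error $\lambda n/2$ is attainable in polynomial time, while error $c\lambda n$ is NP-hard for an absolute constant $c>0$. We also show that one prescribed column sum already makes high-accuracy solution NP-hard, whereas the explicit formula extends to matroid base polytopes.
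\end{abstract}

\section{Introduction}
This paper concerns the proximal subproblem
\begin{equation}\label{prox}
\min_{Y\in\cY_n}\ \Phi(Y):=\frac1{2\alpha}\|Y-Z\|_F^2+\lambda\|Y\|_1,
\qquad \cY_n:=\{Y\in\R^{n\times n}\mid Y\odot Y\in\cB_n\},
\end{equation}
where $\cB_n$ is the set of doubly stochastic matrices, $Z\in\R^{n\times n}$, and $\alpha,\lambda>0$. It arises when the method of Xiao and Bai \cite{XB} is used to look for a sparse doubly stochastic matrix. The parametrization $Y\odot Y$ has been used for such matrices in inverse eigenvalue problems \cite{YBZC}.

Xiao and Bai solved the corresponding subproblem on the unit sphere in closed form \cite[Theorem 3.2]{XB}. In \cite[Section 4]{XB} they carried the formula over to matrices with prescribed row sums, and to matrices with prescribed column sums. Their convergence analysis uses the fact that each step is a global minimizer. Li et al.\ \cite{LMY} and Esposito and Ang \cite{EA} gave other algorithms on the sphere and the oblique manifold. Tang and Toh \cite{TT} applied the parametrization to general polyhedra and remarked that projection onto the resulting variety may be complicated. Hou et al.\ \cite{HTTW} studied dual methods for nonconvex proximal operators under affine constraints.

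It is known that $\ell_p$ minimization over a general polyhedron is NP-hard for $0<p<1$ \cite{GJY}, as are concave-cost flow problems \cite{GP}. These results do not settle \eqref{prox}, because concave minimization over $\cB_n$ with separable costs is an assignment problem. Indeed, \eqref{prox} is an assignment problem if all $|Z_{ij}|\le\alpha\lambda$, and it reduces to a convex program if all $|Z_{ij}|\ge\alpha\lambda$. We know of no earlier lower bound for it.

We show that the mixture of these two easy cases is as hard as it can be. Fix $\alpha,\lambda>0$ and $0<\delta<1$. The zero matrix is at squared distance $n$ from every solution $Y^*$. If $Z$ is positive, the uniform matrix $Y^0=n^{-1/2}{\bf1}{\bf1}^T$, which is the initial guess in \cite{XB}, is feasible and satisfies $\langle Y^0,Y^*\rangle_F\ge\sqrt n$. Theorem \ref{main} says that, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can guarantee to improve either bound by $n^\delta$. For the objective value, Theorems \ref{upper} and \ref{lower} show under the same hypothesis that the best additive error has order $\lambda n$.

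Hardness of approximating a solution, as opposed to its value, goes back to work on NP witnesses \cite{KS,FLN,SY}. Our last step, which prunes a list of candidate witnesses with the help of a code, follows ideas in \cite{KS,Siv}. The new ingredient is a way to make a small part of the matrix determine all the rest. It shifts the row and column sums of a large block by tiny amounts. The $\ell_1$ penalty then forces the block to be close to one of $2^\ell$ permutation matrices with disjoint supports, where $2^\ell$ is the order of the block.

Our notation is as follows. The symbol $\odot$ is the entrywise product, and square roots of matrices are entrywise. We write $\|Y\|_1=\sum_{i,j}|Y_{ij}|$ and $\|Y\|_{\max}=\max_{i,j}|Y_{ij}|$, and $\dist$ is measured in $\|\cdot\|_{\max}$. For vectors, $\|\cdot\|$ is the Euclidean norm. Addition of binary vectors modulo $2$ is denoted by $\oplus$. Inputs are rational and written in binary, and $\alpha,\lambda$ are fixed positive rationals.

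Section \ref{s2} reformulates the subproblem and collects some estimates. Section \ref{s3} proves the lower bound for the solution, and Section \ref{s4} treats the objective value. Section \ref{s5} considers two other constraint sets, and Section \ref{s6} concludes. The published results that we use are stated in the appendix.

\section{The proximal subproblem}\label{s2}
We first remove the signs from \eqref{prox}. We then show how several objectives can be combined in order of priority.

\subsection{Reformulation}
For a weight matrix $W$, let
\[
F_W(X):=\sum_{i,j}W_{ij}\sqrt{X_{ij}},\qquad X\in\cB_n .
\]
We argue as in \cite[Section 3.1]{XB}. Put $W_{ij}=\lambda-|Z_{ij}|/\alpha$. Since $\|Y\|_F^2=n$ on $\cY_n$,
\begin{equation}\label{reform}
\Phi(Y)\ge\frac{n+\|Z\|_F^2}{2\alpha}+F_W(Y\odot Y),
\end{equation}
with equality if and only if $Y\odot Z\ge0$. So \eqref{prox} amounts to minimizing $F_W$ over $\cB_n$. We identify $X\in\cB_n$ with the matrix $Y$ that has entries $\pm\sqrt{X_{ij}}$ and the signs of $Z$, taking $+$ where $Z_{ij}=0$.

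Conversely, given any $V\ne0$, set
\begin{equation}\label{ZV}
Z_{ij}=\alpha\lambda\Big(1-\frac{V_{ij}}{2\|V\|_{\max}}\Big)\in\Big[\frac{\alpha\lambda}2,\frac{3\alpha\lambda}2\Big].
\end{equation}
Then $W$ is a positive multiple of $V$. The solutions of \eqref{prox} are exactly the matrices $\sqrt X$ with $X$ a minimizer of $F_V$.

\begin{remark}
Every $Z$ occurs in the first step of the method. For the least squares loss $p(Y)=\frac12\|Y\odot Y-B\|_F^2$, the matrix $Z=Y^0-\alpha\nabla p(Y^0)$ has entries $n^{-1/2}(1-2\alpha/n+2\alpha B_{ij})$. These can be prescribed by the choice of $B$.
\end{remark}

\subsection{Basic estimates}
The first lemma is a stable version of the two cases in the formula of Xiao and Bai.

\begin{lemma}\label{sqrt}
Let $x\ge0$ be a vector with $t:=\sum_jx_j\le1$.
\begin{itemize}
\item[\rm i)] $\sum_j\sqrt{x_j}-\sqrt t\ge\frac12(t-\max_jx_j)$.
\item[\rm ii)] If $g\ge0$, $\|g\|\ge1$ and $p_j=g_j^2/\|g\|^2$, then $\|g\|-\sum_jg_j\sqrt{x_j}\ge\frac18\max_j|x_j-p_j|^2$.
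\end{itemize}
\end{lemma}
\begin{proof}
i) Let $e=t-\max_jx_j$. The cross terms that contain the largest entry give $(\sum_j\sqrt{x_j})^2\ge t+2e$. Moreover, $\sqrt{t+2e}-\sqrt t\ge 2e/(\sqrt3+1)\ge e/2$.

ii) The left side is $\|g\|(1-\langle\sqrt p,\sqrt x\rangle)\ge\frac12\|\sqrt x-\sqrt p\|^2$. Now use $|x_j-p_j|\le2|\sqrt{x_j}-\sqrt{p_j}|$.
\end{proof}

The next lemma is a special case of the sensitivity bound in \cite{CGST}. We include its short proof.

\begin{lemma}\label{sens}
Let $Q\ne\emptyset$ be obtained from $\cB_n$ by prescribing some entries. If $X\in\cB_n$ is within $\varepsilon$ of each prescribed value, then $\dist(X,Q)\le n^2\varepsilon$.
\end{lemma}
\begin{proof}
Take $X'\in Q$. The matrix $X'-X$ has zero row and column sums. Hence it is a sum $\sum_k\mu_kC_k$ with $\mu_k>0$, where each $C_k$ is an alternating $\pm1$ cycle whose signs agree with those of $X'-X$. Keep only the cycles that pass through a prescribed position. Their total weight is at most $n^2\varepsilon$. Adding them to $X$ gives a matrix that lies entrywise between $X$ and $X'$ and belongs to $Q$.
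\end{proof}

Let $Q'\subseteq Q\subseteq\cB_n$ be nonempty compact sets. We say that $W$ \emph{selects $Q'$ in $Q$ with constant $\Gamma$} if the gap $\gamma(X):=F_W(X)-\min_QF_W$ vanishes on $Q'$ and
\[
\dist(X,Q')^2\le\Gamma\gamma(X)\qquad\text{for all }X\in Q.
\]
Since distances are at most $1$, the bound $\dist(X,Q')\le\Gamma\gamma(X)$ is sufficient.

\begin{lemma}\label{stack}
Let $\cB_n=Q_0\supseteq\dots\supseteq Q_5$, and suppose that $W^k$ selects $Q_k$ in $Q_{k-1}$ with constant $\Gamma\ge1$ for $k=1,\dots,5$. Let $0<\eta<1$. From $W^1,\dots,W^5,\Gamma,\eta$ one can compute, in polynomial time, positive integers $\theta_1,\dots,\theta_5$ such that every minimizer of $F_V$ over $\cB_n$, where $V=\sum_k\theta_kW^k$, is within $\eta$ of $Q_5$. The $\theta_k$ are bounded by a fixed polynomial in $n$, $\Gamma$, $1/\eta$ and $\max_k\|W^k\|_{\max}$.
\end{lemma}
\begin{proof}
Put $\tau_k=2^{k-6}$. By downward induction we construct $V^k$ with the following property: if $X\in Q_{k-1}$ and $F_{V^k}(X)\le\min_{Q_{k-1}}F_{V^k}+\tau_k$, then $\dist(X,Q_5)\le(6-k)\eta/5$. For $k=6$, take $V^6=0$.

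Given $U=V^{k+1}$, write $\tau=\tau_{k+1}$ and $R=1+\|U\|_1$. Then
\[
|F_U(X)-F_U(X')|\le R\|X-X'\|_{\max}^{1/2}\le R\qquad (X,X'\in\cB_n).
\]
Set
\[
\zeta=\min\{\eta/5,(\tau/2R)^2\},\qquad\theta_k=\lceil2R\Gamma/\zeta^2\rceil,\qquad V^k=\theta_kW^k+U.
\]
Let $X\in Q_{k-1}$ minimize $F_{V^k}$ up to $\tau/2$, and let $X^\circ$ minimize $F_U$ over $Q_k$. With $\gamma$ the gap of $W^k$,
\[
\theta_k\gamma(X)+F_U(X)\le F_U(X^\circ)+\tau/2 .
\]
Thus $\theta_k\gamma(X)\le2R$, and some $X'\in Q_k$ is within $\zeta$ of $X$. Since $\gamma\ge0$, we also get $F_U(X')\le F_U(X)+R\sqrt\zeta\le F_U(X^\circ)+\tau$. The induction hypothesis applies to $X'$ and gives the property for $k$. Finally, take $V=V^1$. The size bound holds because there are only five steps.
\end{proof}

\section{Approximation of the solution}\label{s3}
In this section we encode $\ell$ bits of an optimal satisfying assignment in a block of order $2^\ell$. We then show that any nontrivial approximation of the block decides satisfiability.

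\subsection{The construction}
Let $\psi$ be a formula in conjunctive normal form with $m$ variables and $M$ clauses. The literal $(v,s)$, where $s\in\{0,1\}$, is true under an assignment $a$ if $a_v=s$. We require that $\psi$ contain the clause $\{(v,0),(v,1)\}$ for every $v$. Let $c\in\mathbb Z_{\ge0}^m$, let $4\le\ell\le m$, and put
\[
K=2^\ell,\qquad\nu=3m+M-1,\qquad n=K+\nu .
\]

For $1\le h\le\ell$, $s\in\{0,1\}$ and $j\in\{0,1\}^\ell$, define
\[
g_{h,s}(j)=1+(-1)^{j_h+s}4^{-h},\qquad
p_{h,s}(j)=\frac{g_{h,s}(j)^2}{\|g_{h,s}\|^2}=\frac{1+(-1)^{j_h+s}\varepsilon_h}K,
\]
where $\varepsilon_h=2\cdot4^{-h}/(1+16^{-h})$. Let $b(i)=1-\sum_hp_{h,0}(i)$. For every $t\in\{0,1\}^\ell$,
\begin{equation}\label{shift}
1-\sum_hp_{h,t_h}(j)=b(j\oplus t).
\end{equation}
We have $\sum_h\varepsilon_h\le\frac23$ and $\varepsilon_h-\sum_{k>h}\varepsilon_k\ge(\frac{32}{17}-\frac23)4^{-h}\ge4^{-h}$. It follows that
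\begin{equation}\label{bprop}
b(i)\ge\frac{11}{16},\qquad\sum_ib(i)=K-\ell,\qquad|b(i)-b(i')|\ge\frac2{K^3}\quad(i\ne i').
\end{equation}
For the last inequality, consider the first coordinate in which $i$ and $i'$ differ. Let $D_t$ be the $K\times K$ matrix with entry $b(i)$ at $(i,i\oplus t)$ and zeros elsewhere. The matrices $D_t$ have disjoint supports.

The $n$ columns are:
\begin{itemize}
\item $2m$ \emph{literal columns}, one for each literal;
\item $M-1$ \emph{clause pins};
\item $m-\ell$ \emph{sinks}, one for each variable $v>\ell$;
\item $\ell$ \emph{block pins}, indexed by $h$;
\item $K$ \emph{block columns}, indexed by $\{0,1\}^\ell$.
\end{itemize}
The $n$ rows, and the positions that are \emph{allowed} in them, are as follows.
\begin{center}
\begin{tabular}{lll}
Row & Number & Allowed columns\\\hline
literal $(v,s)$, $v\le\ell$ & $2\ell$ & literal column $(v,s)$; all block columns\\
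literal $(v,s)$, $v>\ell$ & $2(m-\ell)$ & literal column $(v,s)$; sink $v$\\
clause & $M$ & columns of its literals; all clause pins\\
filler & $m-1$ & all literal columns\\
block row $i\in\{0,1\}^\ell$ & $K$ & all block columns; all block pins
\end{tabular}
\end{center}
The entry in literal row $(v,s)$ and literal column $(v,s)$ is the \emph{switch} of $(v,s)$. The submatrix of $X$ on the block rows and block columns is denoted by $X_{\rm b}$.

We use five weight matrices. Entries that are not mentioned are zero.
\begin{itemize}
\item $W^1$ is $1$ at every position that is not allowed. On the allowed positions, it is $-1$ in each clause pin and $-g_{h,0}$ in block pin $h$.
\item $W^2$ is $1$ at every switch.
\item $W^3$ is $c_v$ at the switch of $(v,0)$.
\item $W^4$ is $-g_{h,s}$ on the block columns of literal row $(h,s)$, for $h\le\ell$.
\item $W^5$ is $1$ on the whole block.
\end{itemize}
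Let $V=V(\psi,c,\ell)$ be the matrix computed in Lemma \ref{stack} with $\Gamma=8n^4$ and $\eta=n^{-6}$. This computation makes sense whether or not $\psi$ is satisfiable, and it takes time polynomial in $K$ and the length of $(\psi,c)$. If $c=0$, then $K^2V$ is an integer matrix with entries bounded by a fixed polynomial in $n$.

\subsection{Location of the minimizers}
The following proposition is the main step.

\begin{proposition}\label{locate}
Suppose that $\psi$ is satisfiable and that a unique satisfying assignment $a^*$ minimizes $c^Ta$. Put $t^*=(a_1^*,\dots,a_\ell^*)$. Then every minimizer $X$ of $F_V$ over $\cB_n$ satisfies
\[
\big\|\sqrt{X_{\rm b}}-\sqrt{D_{t^*}}\big\|_F\le n^{-2}.
\]
\end{proposition}
\begin{proof}
Let $Q_1$ consist of the matrices in $\cB_n$ that vanish at the positions that are not allowed, equal $1/M$ on the allowed positions of each clause pin, and equal $p_{h,0}$ on those of block pin $h$. For a satisfying assignment $a$, let $Q(a)\subseteq Q_1$ be the set on which true literals have switch $0$ and false literals have switch $1$. Define
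\begin{align*}
Q_2&=\textstyle\bigcup_aQ(a),\qquad Q_3=Q(a^*),\\
Q_4&=\{X\in Q_3\mid\text{row $(h,t_h^*)$ equals $p_{h,t_h^*}$ on the block columns for all $h\le\ell$}\},\\
Q_5&=\{X\in Q_4\mid X_{\rm b}=D_{t^*}\}.
\end{align*}

These sets are nonempty. To see this, take a satisfying assignment $a$ and fix the pins and switches as prescribed. The row of a true literal $(v,a_v)$ puts its unit mass in sink $v$ if $v>\ell$, and distributes it over the block columns according to $p_{v,a_v}$ if $v\le\ell$. Each clause row puts its remaining mass $1/M$ in the column of one true literal. The $m$ columns of true literals then have nonnegative deficits with total $m-1$, which the filler rows share equally. By \eqref{shift}, the block $D_{(a_1,\dots,a_\ell)}$ completes a doubly stochastic matrix. It lies in $Q(a)$, and in $Q_5$ if $a=a^*$.

We now check that $W^k$ selects $Q_k$ in $Q_{k-1}$ with constant $8n^4$. In each step, $\gamma$ is the gap of the matrix $X\in Q_{k-1}$ under consideration.

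\emph{Step 1.} Apply Lemma \ref{sqrt} ii) to the allowed entries of each pin, with weight vector $-g$. The minimum of $F_{W^1}$ is attained on $Q_1$. The gap is the sum of the nonnegative terms $\|g\|-\sum_jg_j\sqrt{x_j}$, one for each pin, and of $\sqrt{X_{ij}}$ over the positions that are not allowed. So each prescribed entry is within $\sqrt{8\gamma}$ of its value. Lemma \ref{sens} gives $\dist(X,Q_1)^2\le8n^4\gamma$.

\emph{Step 2.} On $Q_1$, each clause row has mass $1/M$ in the literal columns, and the filler rows have total mass $m-1$ there. Hence the switches $x_u$ sum to $m$, and
\[
\gamma=\sum_u(\sqrt{x_u}-x_u)\ge\frac14\sum_u\min\{x_u,1-x_u\}.
\]
If $\gamma\ge1/(4M)$, then $\dist(X,Q_2)\le4M\gamma$ trivially. Otherwise, round each switch to a nearest integer. The total error is less than $1/M$, so exactly $m$ switches are rounded to $0$. Every clause contains one of these literals, since otherwise its columns would have room for less than $1/M$. In particular, each variable has exactly one such literal. They therefore form a satisfying assignment $a$, and Lemma \ref{sens} gives $\dist(X,Q(a))\le4n^2\gamma$.

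\emph{Step 3.} On $Q(a)$ we have $F_{W^3}=c^Ta$. So $\gamma=0$ on $Q_3$, and $\gamma\ge1$ on $Q_2\setminus Q_3$.

\emph{Step 4.} On $Q_3$, row $(h,t_h^*)$ has all its mass in the block columns, and row $(h,1-t_h^*)$ has none there. The argument of Step 1 applies to the former rows.

\emph{Step 5.} On $Q_4$, the block has row sums $b(i)$ and column sums $b(j\oplus t^*)$. By Lemma \ref{sqrt} i), the minimum of $F_{W^5}$ is $\sum_i\sqrt{b(i)}$, and it is attained on $Q_5$. Let $\pi(i)$ be the position of a largest entry in row $i$ of the block. Let $e$ be the total mass of all the other entries of the block. The same lemma gives $e\le2\gamma$.

If $\gamma\ge K^{-3}$, then $\dist(X,Q_5)\le K^3\gamma$ trivially. Otherwise $e<2/K^3$. Two of the chosen entries in one column would sum to at least $\frac{11}8-e>1$, so $\pi$ is a permutation. Comparing row $i$ with column $\pi(i)$ gives $|b(i)-b(\pi(i)\oplus t^*)|\le e$. By \eqref{bprop}, $\pi(i)=i\oplus t^*$. Replacing the block by $D_{t^*}$ gives a point of $Q_5$ within $e\le2\gamma$ of $X$.

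By Lemma \ref{stack}, every minimizer of $F_V$ satisfies $\|X_{\rm b}-D_{t^*}\|_{\max}\le n^{-6}$. The $K^2$ square roots therefore differ by at most $n^{-3}$ each, which proves the claim.
\end{proof}

\subsection{The lower bound}
We need a standard derandomization of linear hashing.

\begin{lemma}\label{hash}
Given $\Lambda\subseteq\mathbb F_2^i$ with $|\Lambda|\ge K^2$, where $K=2^\ell$, one can find in polynomial time a linear map $H$ with $H(\Lambda)=\mathbb F_2^\ell$.
\end{lemma}
\begin{proof}
For a uniformly random $\ell\times i$ matrix $H$, the expected number of ordered pairs $a,a'\in\Lambda$ with $Ha=Ha'$ is at most $|\Lambda|+|\Lambda|^2/K$. Fix the entries of $H$ one at a time without increasing the conditional expectation. This expectation is computable, since the contribution of each pair is a product of $\ell$ factors from $\{0,\frac12,1\}$. If the resulting map missed a value, the number of pairs would be at least
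\[
\frac{|\Lambda|^2}{K-1}>\frac{|\Lambda|^2}K+\frac{|\Lambda|^2}{K^2}\ge\frac{|\Lambda|^2}K+|\Lambda|,
\]
a contradiction.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Fix rational $\alpha,\lambda>0$ and $0<\delta<1$. Suppose that a polynomial-time algorithm has the following property for all sufficiently large $n$. Given a rational $n\times n$ matrix $Z$ with entries in $[\alpha\lambda/2,3\alpha\lambda/2]$, it returns a rational matrix $Y$ such that, for some solution $Y^*$ of \eqref{prox}, one of the following holds:
\begin{itemize}
\item[\rm i)] $\|Y-Y^*\|_F^2\le n-n^\delta$;
\item[\rm ii)] every row and column of $Y$ has norm at most $1$, and $\langle Y,Y^*\rangle_F\ge\sqrt n+n^\delta$.
\end{itemize}
Then $\mathrm P=\mathrm{NP}$. Moreover, there is a constant $C$ such that $\mathrm{NP}=\mathrm{RP}$ follows if the algorithm has this property only on inputs whose numerators and denominators are at most $n^C$.
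\end{theorem}
\begin{proof}
We first show that the algorithm rules out one value of $t^*$. Let $(\psi,c,\ell)$ be as in Proposition \ref{locate}, with $n$ large and $n^\delta>2\nu+2$. Run the algorithm on the matrix $Z$ obtained from $V(\psi,c,\ell)$ by \eqref{ZV}. Let $\hat t$ minimize the sum of the squares of the entries of $Y_{\rm b}$ on the support of $D_t$. This sum is at most $\|Y_{\rm b}\|_F^2/K$, and $\|\sqrt{D_{\hat t}}\|_F^2=K-\ell$. Hence
\begin{equation}\label{score}
\big\langle Y_{\rm b},\sqrt{D_{\hat t}}\big\rangle_F\le\|Y_{\rm b}\|_F .
\end{equation}

Suppose that $\hat t=t^*$. By \eqref{score},
\[
\big\|Y_{\rm b}-\sqrt{D_{t^*}}\big\|_F^2\ge\|Y_{\rm b}\|_F^2-2\|Y_{\rm b}\|_F+K-\ell\ge K-\ell-1.
\]
Proposition \ref{locate} then gives
\[
\|Y-Y^*\|_F^2\ge K-\ell-2\ge n-2\nu-2>n-n^\delta
\]
for every solution $Y^*$. So i) fails. Now assume that the rows and columns of $Y$ have norm at most $1$. Each of the $\nu$ rows and $\nu$ columns outside the block contributes at most $1$ to $\sum_{i,j}|Y_{ij}Y_{ij}^*|$. Also $\|Y_{\rm b}\|_F\le\sqrt K$. By \eqref{score} and Proposition \ref{locate},
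\[
\langle Y,Y^*\rangle_F\le2\nu+\sqrt K+1<\sqrt n+n^\delta .
\]
So ii) fails as well. We conclude that $\hat t\ne t^*$.

Next let $\varphi$ be a formula in conjunctive normal form, of length $\sigma$, in the variables $z_1,\dots,z_k$. If it is satisfiable, let $z^*$ be its lexicographically first satisfying assignment. For a linear map $H:\mathbb F_2^i\to\mathbb F_2^\ell$ with $i\le k$, let $\psi_H$ express
\[
\varphi(z)\ \wedge\ \big(t=H(z_1,\dots,z_i)\big).
\]
We list the variables $t_1,\dots,t_\ell$ first, use auxiliary variables for the partial sums, and add the clauses $\{(v,0),(v,1)\}$. All variables of a satisfying assignment are then determined by $z$, and $\nu\le C_0\sigma\ell$ for an absolute constant $C_0$. Give $z_r$ the cost $2^{k-r}$ and all other variables the cost $0$. If $\varphi$ is satisfiable, Proposition \ref{locate} applies with $t^*=H(z_1^*,\dots,z_i^*)$.

Choose $\ell=O(\log\sigma)$ so large that $K^\delta>2C_0\sigma\ell+2$, that $\ell\ge4$, and that the guarantee of the algorithm holds for $n\ge K$. Then $K$ is polynomial in $\sigma$. Start with the list $\Lambda$ that contains only the empty string, and do the following for $i=1,\dots,k$.
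\begin{enumerate}
\item Extend every string of $\Lambda$ by one bit in both ways.
\item While $|\Lambda|\ge K^2$, find $H$ by Lemma \ref{hash}, compute $\hat t$ for $\psi_H$, and delete the strings that $H$ maps to $\hat t$.
\end{enumerate}
Each deletion removes at least one string, and $|\Lambda|<2K^2$ throughout. So the procedure takes polynomial time. If $\varphi$ is satisfiable, the prefix of $z^*$ is never deleted, because $\hat t\ne t^*$. Testing the strings of the final list therefore decides satisfiability, and $\mathrm P=\mathrm{NP}$.

If $\varphi$ has exactly one satisfying assignment, we may take all costs equal to $0$. The entries of $Z$ then have numerators and denominators at most $n^C$ for a constant $C$, and the procedure finds the assignment. The last assertion follows from Theorem \ref{VV}.
\end{proof}

\begin{remark}
Both bounds are sharp up to the term $n^\delta$. The matrix $Y=0$ achieves $\|Y-Y^*\|_F^2=n$. Each row of $Y^*\ge0$ has sum at least $1$, so $\langle Y^0,Y^*\rangle_F\ge\sqrt n$. Feasible outputs with irrational entries are covered by ii), after rounding toward zero and decreasing $\delta$. For such outputs, squared distance $2n-2\sqrt n$ is achieved by $Y^0$, while $2n-2\sqrt n-n^\delta$ is NP-hard.
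\end{remark}

\section{Approximation of the objective value}\label{s4}
The instances of Section \ref{s3} have many nearly optimal points, so they say little about the value of $\Phi$. In this section we determine the order of the best additive error. An algorithm now returns a rational $X\in\cB_n$, which we identify with $Y\in\cY_n$ as in Section \ref{s2}.

The upper bound uses the familiar method of convexifying and rounding to a forest; see \cite{LST,UB}.

\begin{theorem}\label{upper}
One can compute in polynomial time a point $Y\in\cY_n$ with
\[
\Phi(Y)\le\min_{\cY_n}\Phi+\frac{\lambda n}2\le\frac32\min_{\cY_n}\Phi .
\]
\end{theorem}
\begin{proof}
Let $W$ be as in \eqref{reform}, so that $W_{ij}\le\lambda$. The function
\[
G(X)=\sum_{W_{ij}\le0}W_{ij}\sqrt{X_{ij}}+\sum_{W_{ij}>0}W_{ij}X_{ij}
\]
is convex, and $G\le F_W$ on $\cB_n$. Minimizing $G$ is a linear problem over $\{(X,y)\mid X\in\cB_n,\ y_{ij}^2\le X_{ij}\}$. Within its affine hull, this set contains a ball of inverse polynomial radius about $({\bf1}{\bf1}^T/n,0)$. By Theorem \ref{GLS} we obtain $X\in\cB_n$ with $G(X)\le\min G+\lambda/4$.

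Suppose that the positions with $W_{ij}>0$ and $X_{ij}>0$ contain a cycle. Shift mass alternately around it, in a direction that does not increase $G$, until one entry vanishes. Repeat until these positions form a forest. There are then at most $2n-1$ of them. Since $\sqrt x-x\le\frac14$,
\[
F_W(X)\le G(X)+\frac{\lambda(2n-1)}4\le\min F_W+\frac{\lambda n}2 .
\]
Finally, $\Phi\ge\lambda\|Y\|_1\ge\lambda n$ on $\cY_n$.
\end{proof}

The order of this error cannot be improved, even for very simple data.

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for all fixed rational $\alpha,\lambda>0$, it is NP-hard to minimize $\Phi$ over $\cY_n$ within additive error $c\lambda n$. This holds even if $Z$ has $O(n)$ nonzero entries, each equal to $\alpha\lambda/2$ or $16\alpha\lambda$. It is also NP-hard to minimize $\Phi$ within a factor $1+c'$, for some $c'>0$ that depends only on $\alpha\lambda$.
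\end{theorem}
\begin{proof}
Take an instance of Theorem \ref{Pet} with $3q$ elements and $m$ triples. We may assume that $q\le m\le dq$. Divide the elements arbitrarily into $q$ groups of three. Use one row for each element and $m-q$ dummy rows. Use one column for each triple and two pin columns for each group. Thus $n=m+2q$.

Let $U_{ij}=-30$ if $j$ is a pin column of the group of element $i$. Let $U_{ij}=1$ if triple $j$ contains element $i$, and let $U_{ij}=2$ otherwise. Put $Z_{ij}=\alpha\lambda(1-U_{ij}/2)$. Then $Z$ has the stated form and $W=\lambda U/2$.

Suppose that there is a perfect matching. Let each element row put $\frac13$ in its triple and in each of its two pins, and match the dummy rows to the unused triples. This gives $F_U=T:=2(m-q)-59\sqrt3\,q$.

Now let $X\in\cB_n$ be arbitrary, and put $\mu=31\sqrt3/2$. Let $R_i$ be the contribution of row $i$ to $F_U(X)$, plus $\mu$ times its mass in the pin columns. Then $F_U(X)=\sum_iR_i-2q\mu$. Define the \emph{excess} of a row to be $R_i+28/\sqrt3$ for an element row and $R_i-2$ for a dummy row. The excesses sum to $F_U(X)-T$.

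Consider an element row. Let $x_1,x_2$ be its entries in its own pins, and let $t=1-x_1-x_2$. Let $y$ be its largest entry in a triple that contains it, with $y=0$ if there is no such triple. The entries other than $x_1,x_2$ cost at least $\sqrt t+(t-y)/2$. If $y$ is the largest of them, this is Lemma \ref{sqrt} i). Otherwise the largest entry $z$ has weight $2$, and the extra cost $\sqrt z\ge z$ gives the bound $\sqrt t+t/2$. With $a=1/\sqrt3$, completing squares shows that the excess is at least
\[
\frac{\sqrt3}2\Big[30\sum_{r=1}^2(\sqrt{x_r}-a)^2-(\sqrt t-a)^2\Big]+\frac{t-y}2 .
\]
For $x\in[0,1]$ we have $\frac13(x-\frac13)^2\le(\sqrt x-a)^2\le3(x-\frac13)^2$. Also $\sum_r(x_r-\frac13)^2\ge\frac12(t-\frac13)^2$. So the excess is at least $(t-\frac13)^2+(t-y)/2$.

For a dummy row, let $y$ be its largest entry in a triple column. By Lemma \ref{sqrt} i) and $\mu\ge1$, its excess is at least $1-y$. In particular, all excesses are nonnegative.

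Call a row good if its excess is less than $1/400$, and assign it to the column of its entry $y$. Then $y>\frac14$ for a good element row, and $y>\frac34$ for a good dummy row. So a good dummy row shares its column with no other good row. Suppose that $\beta_1$ element rows and $\beta_2$ dummy rows are not good. The $3q-\beta_1$ good elements are assigned to at most $q+\beta_2$ triples. If $f$ of these triples receive all three of their elements, then $3q-\beta_1\le f+2(q+\beta_2)$. These $f$ triples are disjoint, and
\[
f\ge q-2(\beta_1+\beta_2)\ge q-800\,(F_U(X)-T).
\]

Thus $\min F_U\ge T+\varepsilon_0q/800$ if every matching has at most $(1-\varepsilon_0)q$ triples. Since $n\le(d+2)q$, the additive statement follows with $c=\varepsilon_0/(3200(d+2))$. If there is a perfect matching, \eqref{reform} gives $\min\Phi\le C_1\lambda n$, where $C_1$ depends only on $\alpha\lambda$. This proves the multiplicative statement.
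\end{proof}

\section{Extensions}\label{s5}
We now locate the limits of the explicit formula from both sides. On each of the following feasible sets $\|Y\|_F$ is constant, so the reformulation of Section \ref{s2} applies.

\subsection{One prescribed column sum}
A single constraint added to the row-stochastic case of \cite{XB} already causes hardness. The proof uses costs that are partly concave and partly convex to imitate binary variables, as is done for sums of sigmoids in \cite{UBs}.

\begin{proposition}\label{one}
Consider the minimization of $\Phi$ over $Y\in\R^{n\times2}$ such that $Y\odot Y$ has row sums $1$ and first column sum $\frac12$. Unless $\mathrm P=\mathrm{NP}$, no algorithm computes $Y^*\odot Y^*$ to entrywise accuracy $\varepsilon$, for some solution $Y^*$, in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{proposition}
\begin{proof}
Write a row of $Y\odot Y$ as $(x,1-x)$, where $x=x(u)=4u^2/(1+u^2)^2$ and $u\in[0,1]$. The map $u\mapsto x(u)$ is increasing and $2$-Lipschitz. For $s\in[0,\frac12]$, put
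\[
w(s)=\frac{4s^3}{(1+s^2)^2},\qquad a(s)=\frac{2(1-s^2)}{(1+s^2)^2}.
\]
Direct expansion gives
\[
\phi_s(x):=w(s)\sqrt x+a(s)\big(1-\sqrt{1-x}\big)-x=\frac{4u(u-s)^2\big((1-s^2)u+2s\big)}{(1+u^2)^2(1+s^2)^2}.
\]
Consequently, $\frac13\min\{u,|u-s|\}^4\le\phi_s(x)\le8(u-s)^2$.

Let $e_1,\dots,e_n$ be an instance of Partition with total $2S$ and $1\le e_i\le S$. Put $\tau_i=e_i/(2S)$ and $\xi=10^{-5}(nS)^{-3}$. The solution of $x(u)=\tau_i$ is at most $\sqrt2-1$, so we can choose a rational $s_i\in[0,\frac12]$ within $\xi$ of it. Give row $i$ the weights $(w(s_i),-a(s_i))$, and use \eqref{ZV}. On $\sum_ix_i=\frac12$, the problem is to minimize $\sum_i\phi_{s_i}(x_i)$.

If a partition exists, the minimum is at most $8n\xi^2$. At every minimizer, each $x_i$ is then within $2(24n\xi^2)^{1/4}+2\xi<1/(10nS)$ of $0$ or of $\tau_i$. Compute a minimizer to accuracy $1/(10nS)$, and round each $x_i$ to the nearer of these two values. The rounded values sum to a multiple of $1/(2S)$ that differs from $\frac12$ by less than $1/(2S)$. They therefore give a partition.
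\end{proof}

\subsection{Matroid base polytopes}
The simplex and the set of row-stochastic matrices are base polytopes of matroids, whereas $\cB_n$ is an intersection of two such polytopes. For a single matroid the explicit formula survives. It follows quickly from a theorem of Fujishige.

\begin{proposition}
Let $\mathcal M$ be a loopless matroid on $\{1,\dots,n\}$ with rank function $\rho$ and base polytope $P$. Given $w\in\R^n$, let $N=\{j\mid w_j<0\}$. Let $N_l$ and $\theta_l$ be given by Theorem \ref{Fuj} for $\mathcal M|N$ and the weights $w_j^2$. Let $I$ be a base of $\mathcal M/N$ of minimum $w$-weight. Then $\sum_jw_j\sqrt{x_j}$ is minimized over $P$ by
\[
x_j^*=\theta_lw_j^2\quad(j\in N_l\setminus N_{l-1}),\qquad x_j^*=1\quad(j\in I),\qquad x_j^*=0\quad\text{otherwise}.
\]
\end{proposition}
\begin{proof}
The union of a base of $\mathcal M|N$ and a base of $\mathcal M/N$ is a base of $\mathcal M$, so $x^*\in P$. Let $x\in P$. By concavity of the square root,
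\[
\sum_{j\in N}|w_j|\big(\sqrt{x_j}-\sqrt{x_j^*}\big)\le\sum_l\frac1{2\sqrt{\theta_l}}\sum_{j\in N_l\setminus N_{l-1}}(x_j-x_j^*).
\]
The right side is nonpositive by summation by parts, since the $\theta_l$ increase and $\sum_{j\in N_l}x_j\le\rho(N_l)=\sum_{j\in N_l}x_j^*$.

For every base $J$ of $\mathcal M$, the set $J\setminus N$ contains a base of $\mathcal M/N$. As $w\ge0$ outside $N$ and $x$ is a convex combination of bases,
\[
\sum_{j\notin N}w_j\sqrt{x_j}\ge\sum_{j\notin N}w_jx_j\ge\sum_{j\in I}w_j .\qedhere
\]
\end{proof}

For the uniform matroid of rank one, this is \cite[Theorem 3.2]{XB}.

\section{Concluding remarks}\label{s6}
The explicit geometric proximal step extends to matroid base polytopes. Unless $\mathrm P=\mathrm{NP}$, it has no efficient counterpart once a column sum is added to the row sums. For doubly stochastic matrices, the zero matrix and the uniform matrix are then optimal worst-case approximations of the step up to $n^\delta$, and the best error in the objective value has order $\lambda n$. We have not determined the best constant between $c$ and $\frac12$ in Section \ref{s4}. All the lower bounds concern the global minimizer of the subproblem, which is what the method of \cite{XB} computes. They do not exclude methods that reach critical points through local or inexact steps.

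\appendix
\section{Quoted results}
We state the four published results used above.

\begin{theorem}[Valiant and Vazirani \cite{VV}]\label{VV}
If a polynomial-time algorithm finds the satisfying assignment of every formula in conjunctive normal form that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{theorem}[Gr\"otschel, Lov\'asz and Schrijver \cite{GLS}]\label{GLS}
Let a convex body be given by a polynomial-time separation routine, together with explicit inner and outer balls. Then one can find a rational point of the body that minimizes a given rational linear function up to $\varepsilon$, in time polynomial in the input length and $\log(1/\varepsilon)$.
\end{theorem}

The version in \cite{GLS} returns an almost feasible point. A small contraction toward the center of the inner ball makes it feasible.

\begin{theorem}[Petrank \cite{Pet}]\label{Pet}
There are constants $d$ and $\varepsilon_0>0$ for which the following problem is NP-hard. Given a family of triples on $3q$ elements, with each element in at most $d$ triples, distinguish between the existence of $q$ disjoint triples and the case in which every disjoint subfamily has at most $(1-\varepsilon_0)q$ members.
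\end{theorem}

\begin{theorem}[Fujishige \cite{Fuj}]\label{Fuj}
Let $\rho$ be the rank function of a loopless matroid on $N$, and let $q_j>0$ for $j\in N$. There are a chain $\emptyset=N_0\subsetneq\dots\subsetneq N_k=N$ and numbers $0<\theta_1<\dots<\theta_k$, given by
\[
\theta_l=\frac{\rho(N_l)-\rho(N_{l-1})}{\sum_{j\in N_l\setminus N_{l-1}}q_j},
\]
such that the vector with entries $\theta_lq_j$, $j\in N_l\setminus N_{l-1}$, lies in the base polytope.
\end{theorem}

\end{document}
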